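# A SHORT PROOF OF THE ORACLE BOUNDS FOR ADAPTIVE BREAKPOINT DETECTION IN MEANS AND COVARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Guigues' theorem on the accuracy of adaptive estimators of the mean and covariance matrix of a locally homogeneous multivariate process. The original proof combines truncation, Bernstein's inequality, and a second moment inequality imported from an earlier paper. We replace all three by one elementary lemma, which rests on the inequalities of Minkowski, Jensen, and Markov. The algorithm, its thresholds, and the error radii are unchanged. The constants in the failure probabilities drop to 2 and 3, and the conditions linking the dimension to the interval lengths disappear.

**AMS subject classifications:** 62M10, 62G05, 60E15.

**Key words and phrases.** Breakpoints, local homogeneity, Lepski's method, heavy tails, self-normalization.

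## 1. Introduction

To forecast a time series whose first two moments change over time, one would like to average over the observations that follow the last breakpoint. Since this breakpoint is unknown, the averaging interval has to be chosen from the data. An oracle bound says that the resulting estimator is almost as accurate as if the right interval had been given.

The selection principle goes back to Lepski (1990). Mercurio and Spokoiny (2004) applied it to *intervals of local time homogeneity* (ILTH) of a scalar volatility model, and Guigues (2008) treated multivariate data with truncated estimators. For the ordinary sample mean and sample covariance matrix, under finitely many moments, the oracle bound is Theorem 3.2 of Guigues (2012). That theorem is our subject. We know of no later proof of it.

The work lies in bounding both the tail and the expectation of the maximum norm of an average. Guigues (2012) obtains the tail by truncating, recentering, applying Bernstein's inequality, and estimating the discarded part. The expectations come from a separate Nemirovski-type inequality, quoted from Guigues (2008); see Dümbgen, van de Geer, Veraar, and Wellner (2010) for such inequalities. Truncation also underlies recent, more general bounds for heavy-tailed vectors (Basu and Kuchibhotla 2025; Mollenhauer and Fiedler 2025; Chang 2026).

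Our proof makes three simplifications.

First, a single exponential moment gives both the tail and the expectation, with no truncation (Lemma A.2). It is a self-normalized bound of a known kind (Bercu and Touati 2008; Delyon 2009), and uses the polynomial $1+x+x^2/2$, as does Catoni (2012). It leaves a sum of squares to be controlled, which we do by a short induction (Lemma A.1). This last lemma is related to the inequalities of Rosenthal (1970) and Latała (1997) for nonnegative summands, although we know no reference for its exact form.

Second, the error of the sample covariance matrix is bounded pathwise by a constant times the norm of one centered average. No second moment inequality is then needed.

Third, the bias bound for one homogeneous interval passes to all its subintervals. The final comparison of estimators is Lepski's argument, as in Guigues (2012).

Section 2 recalls the model, and Section 3 states the results and compares them with the original statement. All proofs are in the Appendix. We use the following notation:

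- $\|x\|$ is the largest absolute value of an entry of the vector or matrix $x$.
- $x_+=\max(x,0)$ for real $x$.
- An interval $I$ is a nonempty set of consecutive elements of $\{1,\dots,N\}$, and $|I|$ is its cardinality.

## 2. Model and ILTH

We observe
$$r_t=\rho_t+\zeta_t\in\mathbb R^n,\qquad t=1,\dots,N,$$
where $n\ge2$, the $\rho_t$ are deterministic, and the $\zeta_t$ are independent and centered, with covariance matrices $Q_t$. The targets are the next mean $\rho_{N+1}$ and the next covariance matrix $Q_{N+1}$. The moment assumption is:

**(A1)** There are $p>4$ and $\sigma,\sigma'>0$ with $\mathbb E\|\zeta_t\|^p\le\sigma^p$ and $\|\rho_t\|\le\sigma'$ for all $t\le N$.

To an interval $I$ we attach the estimators
$$\hat\rho_I=\frac1{|I|}\sum_{t\in I}r_t,\qquad \hat Q_I=\frac1{|I|}\sum_{t\in I}(r_t-\hat\rho_I)(r_t-\hat\rho_I)^\top .$$
The letter $\theta$ will stand for either $\rho$ or $Q$. Drift and random fluctuation on $I$ are measured by
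$$\Delta_I^\theta=\Big(\frac1{|I|}\sum_{t\in I}\|\theta_t-\theta_{N+1}\|^2\Big)^{1/2},\qquad V_I^\theta=\mathbb E\|\hat\theta_I-\mathbb E\hat\theta_I\| .$$

Let $\mathcal I$ be a family of candidate intervals ending at $N$. Each candidate $I$ has a family $\mathcal I(I)$ of testing subintervals, and we put $\mathcal I_+(I)=\mathcal I(I)\cup\{I\}$. All these intervals have length at least $m_0$.

Fix $D\ge0$. A candidate $I$ is an *ILTH for $\theta$* if $\Delta_J^\theta\le DV_J^\theta$ for all $J\in\mathcal I_+(I)$. Let $\mathbb I_\rho$ be the largest ILTH for $\rho$, and let $\mathbb I_Q$ be the largest ILTH for $Q$ contained in $\mathbb I_\rho$. As in Guigues (2012), the smallest candidate is assumed to be an ILTH for both, so these intervals exist. Their left endpoints are the last breakpoints.

## 3. Adaptive algorithm

### 3.1. The algorithm and its accuracy

Fix parameters $\lambda,\mu>0$. Put $\kappa=\sigma+2\sigma'$ and
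$$a_\rho=2\sqrt{\tfrac{10}3}\,\sigma,\qquad b_\rho=2\sqrt{\tfrac2{\ln2}}\,\sigma,\qquad a_Q=2\sqrt{\tfrac{10}3}\,(3\sigma^2+\kappa^2),\qquad b_Q=\frac{16\sigma^2}{\ln2}+\frac{8\kappa^2}{\sqrt{\ln2}} .$$
With $L_\rho(m)=\ln n+\lambda\ln m$ and $L_Q(m)=\ln(n(n+1))+\mu\ln m$, define
$$g_\theta(m)=a_\theta\sqrt{\frac{L_\theta(m)}m}+Db_\theta\sqrt{\frac{\ln n}m}.$$
A candidate $I$ passes the test for $\theta$ if
$$\|\hat\theta_I-\hat\theta_J\|\le g_\theta(|I|)+g_\theta(|J|)\qquad\text{for all }J\in\mathcal I(I).\tag{1}$$
These are exactly tests (7) and (8) of Guigues (2012). The algorithm starts from the smallest candidate and moves to the next larger one as long as that one passes. We write $\hat I_\theta$ for the candidate at which it stops.

As usual in Lepski's method, a candidate is compared with the smaller ones. We need this only in the following form:

**(C)** $\mathbb I_\theta\in\mathcal I(I)$ for every candidate $I\supsetneq\mathbb I_\theta$.

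Guigues (2012) uses (C) without stating it, when bounding $\|\hat\rho_{\mathbb I_\rho}-\hat\rho_{\hat I_\rho}\|$ by the test threshold. The oracle bound is false without it (Remark 3.3).

We begin with the error on a fixed interval.

**Theorem 3.1.** *Assume (A1), $p\ge2(1+\lambda)$, and $p\ge4(1+\mu)$. Set $c_\rho(m)=2m^{-\lambda}$ and $c_Q(m)=3m^{-\mu}$. Then, for $\theta\in\{\rho,Q\}$ and every interval $J\subseteq\mathbb I_\theta$,*
$$\mathbb P\big(\|\hat\theta_J-\theta_{N+1}\|\ge g_\theta(|J|)\big)\le c_\theta(|J|).\tag{2}$$

The main theorem says that choosing the interval from the data costs a factor of three.

**Theorem 3.2.** *Assume in addition (C) and $m_0\ge3$. Then, for $\theta\in\{\rho,Q\}$,*
$$\mathbb P\left(\|\hat\theta_{\hat I_\theta}-\theta_{N+1}\|>3(a_\theta+Db_\theta)\sqrt{\frac{L_\theta(|\mathbb I_\theta|)}{|\mathbb I_\theta|}}\right)\le\sum_{I\in\mathcal I,\ I\subseteq\mathbb I_\theta}\ \sum_{J\in\mathcal I_+(I)}c_\theta(|J|).\tag{3}$$

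This contains Theorem 3.2 of Guigues (2012):

- The radii in (3) equal those in inequalities (9) and (10) there.
- In place of our 2 and 3, that paper has constants $K_1(\lambda)>2$ and $K_1(\mu)+K_2(\mu)>3$, which depend on $p$ and on an exponent $\gamma$ with $n\le N^\gamma$.
- Its conditions $p>2(1+\lambda)$ and $\lfloor p/2\rfloor>2(1+\mu)$ imply ours.
- Its conditions $10L_\rho(m_0)\le3m_0$ and $10L_Q(m_0)\le3m_0$ imply $m_0\ge3$.

Our proof also settles two points that the original passes over. The truncation argument there, when applied to a subinterval $J$, needs $n\le|J|^\gamma$ rather than $n\le N^\gamma$; here no such condition arises. Also, the summands behind its inequality (48) are not centered when the mean varies. The missing term is the matrix $B$ in our Appendix.

**Remark 3.3.** Condition (C) cannot be dropped, even with the original constants. Take $N=2k$, two candidates of lengths $k$ and $2k$, and test each only against its first and its last $m_0$ points. Let $\zeta_t=0$, let $\rho_t=0$ for $t>k$, and let $\rho_t=(\delta,0,\dots,0)^\top$ for $t\le k$, where $\delta=\min(\sigma',g_\rho(m_0))$.

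Then $\mathbb I_\rho$ is the short candidate, but the long one passes (1), so the error is $\delta/2$ with probability one. Fix $m_0$ so large that the original probability bound, which is at most $3K_1(\lambda)m_0^{-\lambda}$, is below one. As $k\to\infty$ the radius tends to zero, and the bound fails.

### 3.2. Type I error

Theorem 3.1 also controls the rejection of a homogeneous interval.

**Corollary 3.4.** *Under the hypotheses of Theorem 3.1, let $I$ be an ILTH for both $\rho$ and $Q$. Then, for $\theta\in\{\rho,Q\}$ and $J\in\mathcal I(I)$,*
$$\mathbb P\big(\|\hat\theta_I-\hat\theta_J\|\ge g_\theta(|I|)+g_\theta(|J|)\big)\le c_\theta(|I|)+c_\theta(|J|).$$
*The probability that $I$ fails at least one of the two tests is at most $10\,|\mathcal I(I)|\,m_0^{-\min(\lambda,\mu)}$.*

These are Theorems 3.1 and 3.3 of Guigues (2012), again with smaller constants.

## 4. Conclusion

The oracle bounds for the mean and the covariance matrix follow from one lemma on centered averages, applied twice, and the triangle inequality. The dimension enters only through the logarithms in the radii. In particular, the bounds hold in every dimension as soon as the intervals contain three observations.

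## Appendix: proofs

**Lemma A.1.** *Let $q\ge1$, and let $Y_1,\dots,Y_m$ be independent nonnegative random variables with $\mathbb EY_t^q\le1$. Then $\mathbb P(\sum_tY_t>2m)\le m^{1-q}$.*

*Proof.* For real $s$ we have $(s+Y_k-1)_+\le(s-1)_++Y_k$, so Minkowski's inequality gives
$$\mathbb E(s+Y_k-1)_+^q\le\big((s-1)_++1\big)^q=\max(s,1)^q\le s_+^q+1 .$$
Put $S_k=\sum_{t\le k}(Y_t-1)$, with $S_0=0$. Conditioning on $S_{k-1}$ yields $\mathbb E(S_k)_+^q\le\mathbb E(S_{k-1})_+^q+1$. Hence $\mathbb E(S_m)_+^q\le m$, and Markov's inequality gives $\mathbb P(S_m>m)\le m^{1-q}$. □

**Lemma A.2.** *Let $\nu>0$, and let $X_1,\dots,X_m$ be independent centered vectors in $\mathbb R^d$ with $\mathbb E\|X_t\|^{2(1+\nu)}\le1$. Their average $\bar X$ satisfies, for every $L>0$,*
$$\mathbb E\|\bar X\|\le2\sqrt{\frac{\ln(2d)}m},\qquad \mathbb P\Big(\|\bar X\|\ge\sqrt{\frac{6L}m}\Big)\le2de^{-L}+m^{-\nu}.$$

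*Proof.* For all real $x$ we have $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, $x-x^2/2\le\ln(1+x)$ if $x\ge0$, and $e^x\le1+x+x^2/2$ if $x\le0$. So for $s>0$, each coordinate $i$, and each sign,
$$\mathbb E\exp\Big(\pm sX_t(i)-\frac{s^2}2\|X_t\|^2\Big)\le1+\frac{s^2}2\le e^{s^2/2}.$$
Multiply over $t$, and then add over the $2d$ signed coordinates. With $R=\sum_t\|X_t\|^2$, this gives
$$\mathbb Ee^W\le2d,\qquad\text{where } W=sm\|\bar X\|-\frac{s^2}2(m+R).$$

By Jensen's inequality and $\mathbb ER\le m$, we get $sm\,\mathbb E\|\bar X\|\le\ln(2d)+s^2m$. The choice $s=\sqrt{\ln(2d)/m}$ proves the first claim.

For the second, choose $s$ with $3s=\sqrt{6L/m}$. If $\|\bar X\|\ge3s$ and $R\le2m$, then $W\ge\frac32s^2m=L$. Now $\mathbb P(W\ge L)\le2de^{-L}$ by Markov's inequality, and $\mathbb P(R>2m)\le m^{-\nu}$ by Lemma A.1. □

**Proof of Theorem 3.1.** Let $J$ be an interval of length $m$. A bar denotes the average over $t\in J$, and $\varepsilon_m=\sqrt{(\ln n)/m}$. The first two steps hold for every interval $J$.

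*Step 1: fluctuation of the mean.* We have $\hat\rho_J-\bar\rho=\bar\zeta$. Apply Lemma A.2 to $\zeta_t/\sigma$, with $\nu=\lambda$ and $L=\ln(2n)+\lambda\ln m$. Since $\ln(2n)\le2\ln n$ and $\sqrt{12}\,\sigma\le a_\rho$, we obtain
$$V_J^\rho\le3\sigma\varepsilon_m,\qquad \mathbb P\Big(\|\hat\rho_J-\bar\rho\|\ge a_\rho\sqrt{L_\rho(m)/m}\Big)\le2m^{-\lambda}.\tag{4}$$

*Step 2: fluctuation of the covariance matrix.* Put $u_t=\rho_t-\bar\rho$, so that $\bar u=0$ and $\|u_t\|\le2\sigma'$. Then
$$\hat Q_J=M-\bar\zeta\bar\zeta^\top,\qquad\text{where } M=\frac1m\sum_{t\in J}(\zeta_t+u_t)(\zeta_t+u_t)^\top .$$
Here $\|\mathbb EM\|\le\max_t\mathbb E\|\zeta_t+u_t\|^2\le\kappa^2$, and $M-\mathbb EM$ is the average of the centered symmetric matrices
$$\xi_t=\zeta_t\zeta_t^\top-Q_t+u_t\zeta_t^\top+\zeta_tu_t^\top .$$
With $z_t=\|\zeta_t\|/\sigma$, we have
$$\|\xi_t\|\le\sigma^2(z_t^2+1)+4\sigma\sigma'z_t\le\sigma\kappa(1+z_t^2).$$

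Let $X_t$ list the entries of $\zeta_t/\sigma$ together with the entries of $\xi_t/(2\sigma\kappa)$ on and above the diagonal. Then $\|X_t\|\le(1+z_t^2)/2$. By convexity and $p\ge4(1+\mu)$, Lemma A.2 applies to these vectors with $\nu=\mu$ and $2d=n(n+3)$.

Write $x=\|\bar X\|$, so that $\|\bar\zeta\|\le\sigma x$ and $\|M-\mathbb EM\|\le2\sigma\kappa x$. If $\|\bar\zeta\|\le\kappa$, then $\|\bar\zeta\|^2\le\sigma\kappa x$. Otherwise $\kappa\le\sigma x$, and since $\hat Q_J$ has a nonnegative diagonal,
$$\|\bar\zeta\|^2\le\|M\|\le\kappa^2+2\sigma\kappa x\le3\sigma\kappa x .$$
In both cases,
$$\|\hat Q_J-\mathbb EM\|\le5\sigma\kappa\,\|\bar X\|.\tag{5}$$

By independence, $\mathbb EM-\mathbb E\hat Q_J=\bar Q/m$, which has norm at most $\sigma^2/m\le2\sigma^2\varepsilon_m$. As $2d\le n^4$, inequality (5) and the first part of Lemma A.2 give
$$V_J^Q\le(20\sigma\kappa+2\sigma^2)\,\varepsilon_m.\tag{6}$$
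Next, $3\sigma^2+\kappa^2\ge2\sqrt3\,\sigma\kappa$ shows that $a_Q\ge\sqrt{160}\,\sigma\kappa>5\sqrt6\,\sigma\kappa$. As $2d\le2n(n+1)$, inequality (5) and the second part of Lemma A.2, with $L=L_Q(m)$, give
$$\mathbb P\Big(\|\hat Q_J-\mathbb EM\|\ge a_Q\sqrt{L_Q(m)/m}\Big)\le3m^{-\mu}.\tag{7}$$

*Step 3: bias.* If $J\subseteq\mathbb I_\theta$, then enlarging the sum that defines $\Delta_J^\theta$ yields
$$\sqrt m\,\Delta_J^\theta\le\sqrt{|\mathbb I_\theta|}\,\Delta_{\mathbb I_\theta}^\theta\le D\sqrt{|\mathbb I_\theta|}\,V_{\mathbb I_\theta}^\theta.\tag{8}$$
For $J\subseteq\mathbb I_\rho$, combine (8) with (4) applied to $\mathbb I_\rho$:
$$\|\bar\rho-\rho_{N+1}\|\le\Delta_J^\rho\le3D\sigma\varepsilon_m\le Db_\rho\varepsilon_m.\tag{9}$$
Together with the tail bound in (4), this proves (2) for $\rho$.

Now let $J\subseteq\mathbb I_Q\subseteq\mathbb I_\rho$. We have $\mathbb EM=\bar Q+B$, where, because $\bar u=0$,
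$$B=\frac1m\sum_{t\in J}u_tu_t^\top=\frac1m\sum_{t\in J}(\rho_t-\rho_{N+1})u_t^\top .$$
Thus $\|B\|\le2\sigma'\Delta_J^\rho$. By (8), (9), and (6) applied to $\mathbb I_Q$,
$$\|\mathbb EM-Q_{N+1}\|\le\Delta_J^Q+2\sigma'\Delta_J^\rho\le D(20\sigma\kappa+2\sigma^2+6\sigma\sigma')\,\varepsilon_m\le23D\sigma\kappa\,\varepsilon_m .$$
Since $b_Q\ge18\sigma^2+8\kappa^2\ge24\sigma\kappa$, this and (7) prove (2) for $Q$. □

**Proof of Theorem 3.2.** Write $\mathbb I$, $\hat I$, $g$ for $\mathbb I_\theta$, $\hat I_\theta$, $g_\theta$. By Theorem 3.1, outside an event whose probability is at most the right-hand side of (3), we have
$$\|\hat\theta_J-\theta_{N+1}\|<g(|J|)\qquad\text{for all candidates }I\subseteq\mathbb I\text{ and all }J\in\mathcal I_+(I).$$
By the triangle inequality, every candidate $I\subseteq\mathbb I$ then passes (1), so $\hat I\supseteq\mathbb I$. Either $\hat I=\mathbb I$, or $\hat I$ has passed (1), which by (C) includes the comparison with $\mathbb I$. The function $g$ decreases on $[3,\infty)$, because $1/m$ and $(\ln m)/m$ do. In both cases, therefore,
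$$\|\hat\theta_{\hat I}-\theta_{N+1}\|\le\|\hat\theta_{\hat I}-\hat\theta_{\mathbb I}\|+\|\hat\theta_{\mathbb I}-\theta_{N+1}\|\le g(|\hat I|)+2g(|\mathbb I|)\le3g(|\mathbb I|).$$
Since $\ln n\le L_\theta(|\mathbb I|)$, this is at most the radius in (3). □

**Proof of Corollary 3.4.** By maximality, $I\subseteq\mathbb I_\rho$ and hence $I\subseteq\mathbb I_Q$. The first claim follows from (2), applied to $I$ and $J$, and the triangle inequality. Summing it over $J\in\mathcal I(I)$ and $\theta\in\{\rho,Q\}$ gives the second. □
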